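\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pr}{\mathrm{pr}}

\title{\textbf{The cost of ignoring covariates in\\ nonparametric principal subspace regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric principal subspace regression extracts a low dimensional subspace from $n$ responses in $\R^p$ and then smooths along it. The covariates enter only in the second step. We determine how well this strategy can work when the errors are Gaussian with an unknown bounded covariance matrix, the rank is fixed and the design is uniform on $[0,1]^d$. For components in a H\"older ball of order $\beta$, let $\alpha=\beta/d$ and $T=\log(n/p)$. As $n/p\to\infty$, the smallest worst-case risk of any such procedure is
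\[
\exp\{-(2\alpha T)^{1/2}+2^{1/2}a\,\alpha^{5/6}T^{1/6}\}
\]
up to a power of $T$, where $-a=-2.338\ldots$ is the first zero of the Airy function. This is slower than every power of $p/n$, although the regression problem itself has a polynomial rate. For components of fixed size the squared subspace error can still be made of order $p/n$, and we show that the best constant is quasi-polynomial in the inverse signal strength. The proofs rest on finding, up to a power of $k$, the smallest H\"older or Sobolev norm of a function whose first $k$ moments are Gaussian.
\end{abstract}

{\bf Keywords:} Factor model, Gauss--Hermite quadrature, minimax lower bound, non-Gaussian component analysis, smoothness.

\section{Introduction}

Multichannel recordings are often described as a few smooth signals mixed into many noisy coordinates. \citet{KYKY} formalize this description as nonparametric principal subspace regression; a later version of their work is \citet{ZKYKY}. They estimate the signal subspace by the leading singular vectors of the response matrix, and then apply a linear smoother to the projected responses. Under white Gaussian noise they obtain a squared subspace error of order $p/n$ and, for fixed rank, a regression risk of order $n^{-r}+p/n$, where $n^{-r}$ is the rate of the smoother.

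These guarantees have two restrictions. The constants depend on the size of the weakest component. Moreover, the model is posed with a general error covariance, but correlated errors are examined only by simulation. The framework allows any subspace estimator, so one may hope that a better substitute for the singular value decomposition would remove both restrictions. Factor analysis, heteroskedastic principal components \citep{ZCW} and projection pursuit are natural candidates. Like the singular value decomposition, they look at the responses and not at the covariates. We call such a first step \emph{blind}, and we ask what the best blind first step can achieve.

When the error covariance is unknown, a blind method must rely on the signal not being Gaussian. This is the setting of non-Gaussian component analysis \citep{Blanchard}. The guarantees of \citet{TV} and \citet{GS} for that problem assume a gap between a low order moment of the signal and its Gaussian value. In the regression model no gap is assumed, and any gap has to come from smoothness. In the other direction, matching Gaussian moments by quadrature is an established route to lower bounds \citep{DKS,WY}, and \citet{Kotekal} used moment matching to show that the noise variance can be estimated only at a logarithmic rate when the means are merely bounded. The construction closest to ours is that of \citet{CLL}. They deform the Gauss--Hermite step function into a piecewise linear function of a Gaussian input, with slopes $k^{O(k)}$, that matches $k$ moments to any given precision. \citet{DKKLP} show that an equally weighted distribution needs $\exp\{\Theta(k)\}$ atoms to match $k$ Gaussian moments. For our problem even the order of the exponent is not enough, because a constant factor there changes the risk by more than any power of $\log n$.

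Our contributions are as follows. Throughout, the rank is fixed, the design is uniform, and the errors are independent Gaussian vectors with an unknown covariance matrix of bounded norm. First, we find the smallest H\"older or Sobolev norm of a function with $k$ Gaussian moments, up to a power of $k$. Second, we show that the order $p/n$ for the subspace error does extend to unknown covariance, by means of a different blind estimator. If the weakest component has size $\lambda$, however, the best possible constant is $\exp[\{2/\alpha+o(1)\}\log^2(1/\lambda)]$, where $\alpha$ is the smoothness index in Section \ref{sec:notation}. We also obtain the second term of this exponent. Third, we determine the minimax risk among all procedures with a blind first step, up to a power of $\log(n/p)$. Lastly, for fixed $p$, we show that the lower bound persists when the errors are uncorrelated with unequal variances and the dimension is selected from the responses. In that setting even the reproducing kernel Hilbert space of the Gaussian kernel gives no polynomial rate.

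Section \ref{sec:main} describes the problem, states the results and gives three examples. The main theorems are proved in Section \ref{sec:proofs}. The lemmas that they use are stated in Section \ref{sec:lemmas} and proved in Section \ref{sec:aux}.

\section{Methodology and Theoretical Guarantees}\label{sec:main}

\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the coordinate vectors and $\iota$ for the imaginary unit. Given design points $x_i$, let $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_n$. The variable $X$ is uniform on $[0,1]^d$ and $\zeta$ is standard normal. For $p\times q$ matrices $U$ and $\hat U$ with orthonormal columns, put $P=UU^\T$ and $\hat P=\hat U\hat U^\T$, so that $\|\sin\Theta(\hat U,U)\|=\|(I-\hat P)U\|$.

Smoothness on $[0,1]^d$ is measured by a norm $\|\cdot\|_\cH$ of one of two kinds, each with an index $\alpha>0$.
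\begin{itemize}
\item \emph{H\"older.} Here $\beta>0$ and $l$ is the largest integer strictly below $\beta$. The norm is the sum of the sup norms of the derivatives of order at most $l$ and the $(\beta-l)$-H\"older constants of those of order $l$. We set $\alpha=\beta/d$.
\item \emph{Sobolev.} Here $\beta>d/2$ is an integer and $\|f\|_\cH^2=\sum_{|\nu|\le\beta}\|D^\nu f\|_{L^2}^2$. We set $\alpha=\beta/d-1/2$.
\end{itemize}
In both cases a function of finite norm is continuous, and for each axis-parallel cube $Q\subseteq[0,1]^d$ of volume $|Q|$ there is a polynomial $f_Q$ of degree less than $\beta$ such that
\begin{equation}\label{eq:local}
\|f\|_\infty\le C_0\|f\|_\cH,\qquad \sup_Q|f-f_Q|\le C_0\|f\|_\cH\,|Q|^\alpha .
\end{equation}
This follows from Taylor's theorem in the first case, and from the Sobolev embedding, the Bramble--Hilbert lemma and scaling in the second.

Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and define
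\begin{equation}\label{eq:rates}
\Psi(\ell)=\frac{2\ell^2}{\alpha}+\frac{4a\,\ell^{4/3}}{(2\alpha)^{1/3}},\qquad
\rho(T)=\exp\{-(2\alpha T)^{1/2}+2^{1/2}a\,\alpha^{5/6}T^{1/6}\}.
\end{equation}
The positive constants $c$ and $C$ may change from line to line. Unless we say otherwise, they and the meaning of ``large'' depend only on the norm $\|\cdot\|_\cH$ and on the numbers $q$ and $B$ below.

\subsection{Principal subspace regression with a blind first step}

We observe independent pairs $(x_i,y_i)$, $i=1,\ldots,n$, with
\begin{equation}\label{eq:model}
y_i=F(x_i)+z_i\in\R^p,\qquad F(x)=\sum_{k=1}^q f_k(x)u_k .
\end{equation}
Here $x_i$ is uniform on $[0,1]^d$, the error $z_i\sim N(0,\Sigma)$ is independent of $x_i$, the matrix $U=(u_1\ldots u_q)$ has orthonormal columns, and the $f_k$ are orthogonal in $L^2$. We assume $q<p\le n$. The covariance $\Sigma$ is unknown, and units are chosen so that it belongs to the set $\cS$ of positive semidefinite matrices with norm at most one. For a fixed $B>0$, let $\cF(\lambda)$ be the class of all $F$ in \eqref{eq:model} with
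\[
\|f_k\|_\cH\le B,\qquad \|f_k\|_{L^2}\ge\lambda\qquad(k=1,\ldots,q),
\]
and let $\cF=\cF(0)$. The loss is $R_n(\hat F)=n^{-1}\sum_i\|\hat F(x_i)-F(x_i)\|^2$.

An estimator $\hat U$ with $q$ orthonormal columns is \emph{blind} if it is a possibly randomized function of $y_1,\ldots,y_n$ alone. The observations are listed in sampling order, so the index $i$ carries no information on $x_i$. A \emph{two-step estimator} is any $\hat F$ whose values lie in the column span of a blind $\hat U$. Its second step may use all the data in any way, and need not be linear.

For the upper bounds we use a linear smoother, that is, an $n\times n$ matrix $L$ depending only on the design. Following \citet{KYKY}, we say that $L$ is bounded and attains the rate $r>0$ if
\begin{equation}\label{eq:smoother}
\|L\|\le C_L,\qquad \sup_{\|f\|_\cH\le B}n^{-1}E\|L(\tilde f+\epsilon)-\tilde f\|^2\le C_Ln^{-r},
\end{equation}
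where $\tilde f=\{f(x_1),\ldots,f(x_n)\}^\T$ and $\epsilon\sim N(0,I_n)$ is independent of the design. Least squares on piecewise polynomials is an example, with $r=2\beta/(2\beta+d)$. Write $Y=(y_1\ldots y_n)$ and
\[
S_n(t,V)=\frac1n\sum_{i=1}^n(y_i-\iota Vt)\exp(\iota t^\T y_i)\qquad(t\in\R^p,\ V\in\cS).
\]

\begin{itemize}
\item \textit{Estimation Procedure.}

\textit{Step 1.} Let $(\hat U_*,\hat V)$ minimize $\sup_{\|t\|\le1}\|(I-WW^\T)S_n(t,V)\|$ over $V\in\cS$ and over $p\times q$ matrices $W$ with orthonormal columns.

\textit{Step 2.} Let $\hat F_*(x_1),\ldots,\hat F_*(x_n)$ be the columns of $\hat U_*\hat U_*^\T YL^\T$.
\end{itemize}
The criterion in Step 1 is continuous on a compact set, so a measurable minimizer exists. This step is blind and does not use $\beta$, $d$, $B$ or $\lambda$. It is a minimum distance version of the idea of \citet{Blanchard}, who use Stein's identity to cancel Gaussian noise. Step 2 is that of \citet{KYKY}.

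\subsection{Theoretical guarantees}

We begin with the analytic fact behind all the rates. It measures how rough a function of a uniform covariate must be in order to imitate Gaussian noise.

\begin{prop}\label{prop:moments}
Let $A_k$ be the infimum of $\|g\|_\cH$ over all $g$ with $E\,g(X)^j=E\zeta^j$ for $j=1,\ldots,k$. As $k\to\infty$,
\[
\log A_k=\alpha\,(k-2^{2/3}a\,k^{1/3})+O(\log k).
\]
\end{prop}

The first theorem concerns the subspace. It holds simultaneously in $n$, $p$ and the signal strength.

\begin{thm}\label{thm:subspace}
There are constants $c,C,\lambda_0>0$ such that the following holds whenever $q<p\le n$ and $0<\lambda\le\lambda_0$, with $\ell=\log(1/\lambda)$.
\begin{enumerate}
\item[(a)] Every blind estimator $\hat U$ satisfies
\[
\sup_{F\in\cF(\lambda),\,\Sigma\in\cS}E\|\sin\Theta(\hat U,U)\|^2\ge c\min\Big\{1,\ \frac pn\,e^{\Psi(\ell)-C\ell\log\ell}\Big\}.
\]
\item[(b)] The blind estimator $\hat U_*$ satisfies
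\[
\sup_{F\in\cF(\lambda),\,\Sigma\in\cS}\big\{E\|\sin\Theta(\hat U_*,U)\|^4\big\}^{1/2}\le\min\Big\{1,\ \frac pn\,e^{\Psi(\ell)+C\ell\log\ell}\Big\}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
For fixed $\lambda$, part (b) is the fourth moment bound of Theorem 2.2 in \citet{KYKY}, now for smooth components and an arbitrary $\Sigma\in\cS$. Under white noise their argument, which rests on \citet{CZ}, multiplies $p/n$ by a factor of order $\lambda^{-4}$. Part (a) shows that no power of $1/\lambda$ suffices when $\Sigma$ is unknown. Its proof uses only covariances with $\|\Sigma-I\|\le\lambda^2$.
\end{remark}

The second theorem is our main result. It gives the minimax risk of two-step estimation up to a logarithmic factor.

\begin{thm}\label{thm:risk}
Let $q<p\le n$ and $T=\log(n/p)$. There are constants $C$ and $T_0$ such that the following holds.
\begin{enumerate}
\item[(a)] If $T\ge T_0$, every two-step estimator $\hat F$ satisfies
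\[
\sup_{F\in\cF,\,\Sigma\in\cS}E\{R_n(\hat F)\}\ge T^{-C}\rho(T).
\]
\item[(b)] Let $L$ satisfy \eqref{eq:smoother}, and allow the constants to depend also on $C_L$ and $r$. If $T\ge T_0$, then
\[
\sup_{F\in\cF,\,\Sigma\in\cS}E\{R_n(\hat F_*)\}\le T^{C}\rho(T).
\]
Moreover, for $\lambda=e^{-\ell}\le\lambda_0$, $F\in\cF(\lambda)$ and $\Sigma\in\cS$,
\[
E\{R_n(\hat F_*)\}\le Cn^{-r}+\frac pn\,e^{\Psi(\ell)+C\ell\log\ell}.
\]
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:order}
The slow rate is caused by the blind first step alone. Smoothing each coordinate separately has risk $O(pn^{-r})$ uniformly over $\cF\times\cS$. For fixed $p$ and large $n$, this baseline therefore beats every two-step estimator in the worst case. Smoothing first and reducing the rank afterwards, in the spirit of \citet{FLW} and \citet{AM}, has risk $O(n^{-r}+p/n)$ uniformly. We recall the standard argument after the proof of Theorem \ref{thm:risk}.
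\end{remark}

One might try to avoid the lower bound by assuming uncorrelated errors, by retaining more than $q$ directions, or by assuming more smoothness. The last theorem addresses all three.

\begin{thm}\label{thm:robust}
Fix $p\ge2$ and a normed space $\cG$ of continuous functions on $[0,1]^d$. Consider the models with $F=fe_j$, where $\|f\|_\cG\le B$ and $1\le j\le p$, and with $\Sigma$ diagonal with entries in $[1/2,1]$. Let $R_n^*(\cG)$ be the minimax value of $E\{R_n(\hat F)\}$ among estimators whose values lie in a proper subspace of $\R^p$ that is chosen, together with its dimension, from the responses alone.
\begin{enumerate}
\item[(a)] If $\cG=\cH$, then $R_n^*(\cG)\ge(\log n)^{-C}\rho(\log n)$ for all $n$ beyond a threshold that may depend on $p$.
\item[(b)] If $\cG$ is dense in $C[0,1]^d$ for the sup norm, then $n^\varepsilon R_n^*(\cG)\to\infty$ for every $\varepsilon>0$.
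\end{enumerate}
\end{thm}

\begin{remark}
The loadings in Theorem \ref{thm:robust} are coordinate vectors, so sparsity of the loadings does not restore a polynomial rate. Such loadings are excluded by the incoherence condition under which \citet{ZCW} treat diagonal $\Sigma$.
\end{remark}

\begin{remark}
We do not determine the power of $T$ in Theorem \ref{thm:risk}. The estimator $\hat U_*$ serves to show that the lower bounds are sharp, and we do not claim that it can be computed in time polynomial in $p$.
\end{remark}

We now specialize to the three kinds of smoothness considered by \citet{KYKY}, taking $d=1$ and $p$ fixed.

\medskip
\textit{Example 1} (H\"older class). Here $\alpha=\beta$. The best two-step risk is $\exp[-\{1+o(1)\}(2\beta\log n)^{1/2}]$, whereas coordinatewise smoothing attains $n^{-2\beta/(2\beta+1)}$.

\medskip
\textit{Example 2} (Periodic Sobolev class). The functions used to prove Theorems \ref{thm:subspace}(a) and \ref{thm:risk}(a) are smooth and periodic, so these results also hold under periodic boundary conditions. The best two-step risk is $\exp[-\{1+o(1)\}\{(2\beta-1)\log n\}^{1/2}]$. Thus H\"older and Sobolev classes of the same order have different two-step rates, although they have the same regression rate.

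\medskip
\textit{Example 3} (Reproducing kernel Hilbert space). The space generated by the Gaussian radial basis kernel consists of analytic functions, and it is dense in $C[0,1]$ \citep{Steinwart}. By Theorem \ref{thm:robust}(b), no two-step estimator has a polynomial rate uniformly over its balls and over diagonal $\Sigma$.

\section{Proofs of Main Theorems}\label{sec:proofs}

Let $H_j$ be the Hermite polynomials, orthonormal for the law of $\zeta$, and let $\xi_m$ be the largest zero of $H_m$. By Lemma \ref{lem:hermite}(d), $\xi_m^2/2=2m-2am^{1/3}+O(1)$. In particular $\xi_m^2$ has bounded increments. If $\xi_m^2/2=\ell/\alpha+O(\log\ell)$ as $\ell\to\infty$, then $2m=\ell/\alpha+2a\{\ell/(2\alpha)\}^{1/3}+O(\log\ell)$, and so
\begin{equation}\label{eq:m}
m\asymp\ell,\qquad 4m\ell=\Psi(\ell)+O(\ell\log\ell).
\end{equation}

We also need the inverse of $\Psi$. Let $\ell_T$ solve $\Psi(\ell_T)=T$, and put $\ell_0=(\alpha T/2)^{1/2}$. Substitution gives $\Psi[\ell_0-a\alpha\{\ell_0/(2\alpha)\}^{1/3}]=T+O(\ell_0^{2/3})$. Since $\Psi'(\ell)\ge4\ell/\alpha$, it follows that
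\begin{equation}\label{eq:inverse}
e^{-2\ell_T}=\{1+o(1)\}\rho(T).
\end{equation}
The same bound on $\Psi'$ shows that for each constant $C_1$ there is $C_2$ such that, for large $T$, the numbers $\ell_\pm=\ell_T\pm C_2\log T$ satisfy
\begin{equation}\label{eq:pm}
\Psi(\ell_-)+C_1\ell_-\log\ell_-\ \le\ T\ \le\ \Psi(\ell_+)-C_1\ell_+\log\ell_+ .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Apply Lemma \ref{lem:rigid} with $m=\lfloor k/2\rfloor$, and Lemma \ref{lem:construct} with $m=\lfloor k/2\rfloor+2$ and $J=1$. For both values of $m$ we have $\xi_m^2/2=k-2^{2/3}ak^{1/3}+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subspace}]
(a) Let $m$ be the largest integer with $\xi_m^2/2\le\ell/\alpha-C_3\log\ell$. Let $g_q$ be the function of Lemma \ref{lem:construct} with $J=2qm$. For $j<q$ let $g_j(x)=2^{1/2}\cos(2\pi jx^{(1)})$, where $x^{(1)}$ is the first coordinate of $x$. If $C_3$ is large and $\lambda_0$ is small, then $\lambda\|g_j\|_\cH\le B$ for all $j\le q$.

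Consider a multi-index $\nu$ with $\nu_q\ge1$ and $|\nu|<2m-2$. The function $H_{\nu_q}(g_q)$ has mean zero and period $1/J$ in $x^{(1)}$, while $\prod_{j<q}H_{\nu_j}(g_j)$ is a trigonometric polynomial in $x^{(1)}$ of degree less than $J$. Their product therefore has mean zero. In particular the $g_j$ are orthonormal with mean zero, and $g=(g_1,\ldots,g_q)^\T$ satisfies the conditions of Lemma \ref{lem:kl} with $k=2m-2$ and $M^2=2q+4m$.

For a unit vector $u$ orthogonal to $e_1,\ldots,e_{q-1}$, take
\begin{equation}\label{eq:family}
U=(e_1\ldots e_{q-1}\ u),\qquad F=\lambda Ug\in\cF(\lambda),\qquad\Sigma=I-\lambda^2UU^\T\in\cS,
\end{equation}
and let $\mu_u$ be the law of one response. By Lemma \ref{lem:kl} and \eqref{eq:m}, the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:D}
\mathrm{KL}(\mu_u,\mu_{u'})\le D\|u-u'\|^2,\qquad D=\exp\{-\Psi(\ell)+C\ell\log\ell\}.
\end{equation}

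We now use Assouad's method \citep[Chapter 2]{Tsybakov}. Put $s=p-q$, so that $s\ge p/(q+1)$, and $\delta^2=\min\{1/4,\ s/(8nD)\}$. For $\tau\in\{-1,1\}^s$ let
\[
u_\tau=(1-\delta^2)^{1/2}e_q+\delta s^{-1/2}\sum_{j=1}^s\tau_je_{q+j}.
\]
The $(q,q+j)$ entry of the corresponding $P$ is $\kappa\tau_j$, where $\kappa=\delta(1-\delta^2)^{1/2}s^{-1/2}$. Let $\hat\tau_j\in\{-1,1\}$ be the sign of the same entry of $\hat P$. Then
\[
\|(I-\hat P)U\|_F^2=\tfrac12\|\hat P-P\|_F^2\ge\kappa^2\sum_{j=1}^s1(\hat\tau_j\ne\tau_j).
\]
If $\tau$ and $\tau'$ differ in one place, the laws of $(y_1,\ldots,y_n)$ have divergence at most $4nD\delta^2/s\le1/2$, and hence total variation distance at most $1/2$. Since $\hat U$ is blind, each $\hat\tau_j$ is wrong with probability at least $1/4$ when $\tau$ is uniformly distributed. Therefore
\begin{equation}\label{eq:assouad}
\max_\tau E\|(I-\hat P)U\|_F^2\ge s\kappa^2/4\ge c\min\{1,\ p/(nD)\}.
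\end{equation}
Part (a) follows because $\|(I-\hat P)U\|_F^2\le q\|\sin\Theta(\hat U,U)\|^2$.

(b) Here $\hat P=\hat U_*\hat U_*^\T$. Let $S(t,V)=E\{S_n(t,V)\}$, and let $\varepsilon_n$ be the supremum of $\|S_n(t,V)-S(t,V)\|$ over $\|t\|\le1$ and $V\in\cS$. Since $E(z_ie^{\iota t^\T z_i})=\iota\Sigma t\,e^{-t^\T\Sigma t/2}$,
\begin{equation}\label{eq:stein}
S(t,V)=e^{-t^\T\Sigma t/2}\int\{F(x)-\iota(V-\Sigma)t\}\,e^{\iota t^\T F(x)}\,dx .
\end{equation}
Thus $(I-P)S(t,\Sigma)=0$, and the criterion of Step 1 is at most $\varepsilon_n$ at $(U,\Sigma)$. The same then holds at $(\hat U_*,\hat V)$, so that $\|(I-\hat P)S(t,\hat V)\|\le2\varepsilon_n$ whenever $\|t\|\le1$.

Let $v$ be a unit vector with $\hat Pv=0$ and $\theta=\|Pv\|>0$. Put $u=Pv/\theta$ and $f=u^\T F$. Then $v^\T F=\theta f$ and $\|f\|_\cH\le q^{1/2}B$. With $b=v^\T(\hat V-\Sigma)u/\theta$, identity \eqref{eq:stein} gives
\[
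v^\T S(su,\hat V)=\theta\,e^{-s^2u^\T\Sigma u/2}\int(f-\iota bs)\,e^{\iota sf}\qquad(|s|\le1).
\]
In terms of the quantity $\Delta(f)$ defined in \eqref{eq:Delta}, we conclude that
\begin{equation}\label{eq:key}
\theta\,\Delta(f)\le2e^{1/2}\varepsilon_n .
\end{equation}
If $F\in\cF(\lambda)$, orthogonality of the $f_k$ gives $\|f\|_{L^2}\ge\lambda$, and Lemma \ref{lem:stein} yields $\theta^2\le\varepsilon_n^2e^{\Psi(\ell)+C\ell\log\ell}$. The maximum of $\|Pv\|$ over unit vectors $v$ with $\hat Pv=0$ is $\|\sin\Theta(\hat U_*,U)\|$, which is at most one. Lemma \ref{lem:process} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
For $F\in\cF$ and any random projection $\hat P$, expanding the square gives
\begin{equation}\label{eq:design}
E\Big|\frac1n\sum_i\|(I-\hat P)F(x_i)\|^2-\int\|(I-\hat P)F\|^2\Big|
\le\sum_{j,k}E\big|\langle f_j,f_k\rangle_n-\langle f_j,f_k\rangle_{L^2}\big|\le Cn^{-1/2}.
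\end{equation}
Each of $n^{-1/2}$, $n^{-r}$ and $p/n$ is at most $e^{-cT}$, and is thus negligible beside $T^{-C}\rho(T)$ for large $T$.

(a) Use the family \eqref{eq:family} with $\lambda=e^{-\ell_+}$, taking for $C_1$ in \eqref{eq:pm} the constant in \eqref{eq:D}. Then $D\le e^{-T}=p/n$. A two-step estimator satisfies $\|\hat F(x_i)-F(x_i)\|\ge\|(I-\hat P)F(x_i)\|$, and in this family $\int\|(I-\hat P)F\|^2=\lambda^2\|(I-\hat P)U\|_F^2$. By \eqref{eq:assouad} and \eqref{eq:design}, the maximal risk is at least $ce^{-2\ell_+}-Cn^{-1/2}$. Now apply \eqref{eq:inverse}.

(b) Write $Y=\tilde F+Z$, where $\tilde F$ has columns $F(x_i)$, and let $\hat P=\hat U_*\hat U_*^\T$. Since $\hat P$ is a projection of rank $q$,
\[
nR_n(\hat F_*)\le\|(I-\hat P)\tilde F\|_F^2+2\|\tilde F(I-L^\T)\|_F^2+2q\|ZL^\T\|^2 .
\]
The bias and variance parts of \eqref{eq:smoother} give $E\|\tilde F(I-L^\T)\|_F^2\le qC_Ln^{1-r}$ and $E\|L\|_F^2\le C_Ln^{1-r}$. Applying Chevet's inequality and Gaussian concentration \citep{Vershynin} conditionally on the design, and using $\|\Sigma\|\le1$, we have
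\begin{equation}\label{eq:noise}
E\|ZL^\T\|^2\le C\,E(\|L\|_F^2+p\|L\|^2)\le C(n^{1-r}+p).
\end{equation}
Hence
\begin{equation}\label{eq:decomp}
E\{R_n(\hat F_*)\}\le n^{-1}E\|(I-\hat P)\tilde F\|_F^2+C(n^{-r}+p/n).
\end{equation}
As $\|(I-\hat P)F(x)\|\le C\|\sin\Theta(\hat U_*,U)\|$, the bound for $F\in\cF(\lambda)$ follows from Theorem \ref{thm:subspace}(b).

For the uniform bound, let $F\in\cF$ and let $\lambda=e^{-\ell}\le\lambda_0$ be arbitrary. Take $v$, $\theta$ and $f$ as in \eqref{eq:key}, whose proof did not use a lower bound on the signal. If $\|f\|_{L^2}<\lambda$, then $\|v^\T F\|_{L^2}<\lambda$. Otherwise Lemma \ref{lem:stein} applies, and $\|v^\T F\|_{L^2}^2\le C\theta^2\le\varepsilon_n^2e^{\Psi(\ell)+C\ell\log\ell}$. The matrix $(I-\hat P)(\int FF^\T)(I-\hat P)$ has rank at most $q$, so its trace is at most $q\max_v\|v^\T F\|_{L^2}^2$. By Lemma \ref{lem:process},
\[
E\int\|(I-\hat P)F\|^2\le qe^{-2\ell}+e^{-T+\Psi(\ell)+C\ell\log\ell}.
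\]
Choose $\ell=\ell_-$ in \eqref{eq:pm} with $C_1=C+2$. The right side is then at most $(q+1)e^{-2\ell_-}$. Combining this with \eqref{eq:inverse}, \eqref{eq:design} and \eqref{eq:decomp} finishes the proof.
\end{proof}

The same estimates justify Remark \ref{rem:order}. Coordinatewise smoothing has $E\|YL^\T-\tilde F\|_F^2\le(p+q)C_Ln^{1-r}$. If $A$ is the singular value decomposition of $YL^\T$ truncated at rank $q$, then $A-\tilde FL^\T$ has rank at most $2q$ and spectral norm at most $2\|ZL^\T\|$. Thus \eqref{eq:noise} gives $E\|A-\tilde F\|_F^2\le C(n^{1-r}+p)$.

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Suppose that $g$ has its first four moments Gaussian, that $\lambda\le1/6$ and that $\lambda\|g\|_\cG\le B$. Let $\mu_j$ be the law of one response when $F=\lambda ge_j$ and $\Sigma=I-\lambda^2e_je_j^\T$, and let $E_j$ denote expectation in this model. Suppose also that
\begin{equation}\label{eq:close}
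\mathrm{KL}(\mu_j,\mu_1)\le1/(2p^2n)\qquad(j=1,\ldots,p).
\end{equation}
The laws of $(y_1,\ldots,y_n)$ in models $j$ and $1$ are then within $1/(2p)$ in total variation. Let $\hat P$ project onto the chosen subspace. Since $\sum_j\|(I-\hat P)e_j\|^2\ge1$, some $j$ has $E_1\|(I-\hat P)e_j\|^2\ge1/p$, and hence $E_j\|(I-\hat P)e_j\|^2\ge1/(2p)$. Moreover $E|\,\|g\|_n^2-1|\le(2/n)^{1/2}$. For large $n$ we obtain
\begin{equation}\label{eq:fixedp}
E_j\{R_n(\hat F)\}\ge\lambda^2E_j\{\|g\|_n^2\,\|(I-\hat P)e_j\|^2\}\ge\lambda^2/(4p).
\end{equation}

(a) Take $g$ as in \eqref{eq:family} with $q=1$, and take $\lambda=e^{-\ell_+}$ with $T=\log(4p^2n)$. Then \eqref{eq:pm} and \eqref{eq:D} imply \eqref{eq:close}. The claim follows from \eqref{eq:inverse} and \eqref{eq:fixedp}, because $\rho(T)/\rho(\log n)\to1$.

(b) Fix $k\ge4$. Lemma \ref{lem:construct} provides a continuous $g_0$ whose first $k$ moments are Gaussian. The map $\Phi(g)=\{E\,g(X)^j\}_{j=1}^k$ is continuously differentiable on $C[0,1]^d$, and its derivative at $g_0$ sends $\phi$ to $(j\int g_0^{j-1}\phi)_{j=1}^k$. The range of $g_0$ is a nondegenerate interval, so $1,g_0,\ldots,g_0^{k-1}$ are linearly independent and the derivative maps onto $\R^k$. By density, it is invertible on some $k$-dimensional subspace $\cG_0$ of $\cG$. By the implicit function theorem, for each $g_1$ uniformly close enough to $g_0$ there is $\phi\in\cG_0$ with $\Phi(g_1+\phi)=\Phi(g_0)$. Taking $g_1\in\cG$ gives a function $g\in\cG$ whose first $k$ moments are Gaussian.

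Lemma \ref{lem:kl} with $q=1$ now gives $\mathrm{KL}(\mu_j,\mu_1)\le C_g\lambda^{2k}$. Thus \eqref{eq:close} holds for $\lambda=(2p^2C_gn)^{-1/(2k)}$, and the other conditions on $\lambda$ hold for large $n$. By \eqref{eq:fixedp}, $\liminf_n n^{1/k}R_n^*(\cG)>0$. Since $k$ is arbitrary, the proof is complete.
\end{proof}

\section{Relevant Lemmas for Main Theorems}\label{sec:lemmas}

The first lemma collects classical facts; see \citet{Szego} and \citet[\S\S3.5(v), 18.9, 18.14(i), 18.16(v)]{NIST}. We state them for the weight $e^{-t^2/2}$.

\begin{lem}\label{lem:hermite}
Let $\gamma_m$ be the Gauss--Hermite rule, which puts mass $H_m'(\tau)^{-2}$ at each zero $\tau$ of $H_m$.
\begin{enumerate}
\item[(a)] We have $H_m'=m^{1/2}H_{m-1}$, $m^{1/2}H_m=tH_{m-1}-H_{m-1}'$ and $H_m''-tH_m'+mH_m=0$. The zeros of $H_m$ are real, simple and symmetric about $0$, and they strictly interlace those of $H_{m-1}$.
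\item[(b)] For all $j$ and all real $t$, $|H_j(t)|\le e^{t^2/4}$.
\item[(c)] The moments of $\gamma_m$ agree with those of $\zeta$ up to order $2m-1$. By the remainder formula for Gauss quadrature, every even moment of $\gamma_m$ is at most that of $\zeta$.
\item[(d)] We have $2^{-1/2}\xi_m=(2m+1)^{1/2}-2^{-1/3}a(2m+1)^{-1/6}+O(m^{-5/6})$. Consequently $\xi_m^2/2=2m-2am^{1/3}+O(1)$, and $\xi_m^2\le4m$ for large $m$.
\end{enumerate}
\end{lem}

Parts (c) and (d) imply that, for large $m$,
\begin{equation}\label{eq:weights}
\int e^{t^2/2}\,d\gamma_m\le e^2\int e^{(1-1/m)t^2/2}\,d\gamma_m\le e^2E\,e^{(1-1/m)\zeta^2/2}\le8m^{1/2}.
\end{equation}

The next two lemmas are the two halves of Proposition \ref{prop:moments}. A function with nearly Gaussian moments must come close to the level $\xi_m$, but it can stay near that level only on a set of volume about $\exp(-\xi_m^2/2)$. It must therefore have a narrow peak. The comparison with the extreme Gauss node and weight adapts Bernstein's classical argument for equal weight quadrature; see \citet{Gautschi}.

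\begin{lem}\label{lem:rigid}
Let $m$ be large. If $|E\,g(X)^j-E\zeta^j|\le m^{-4m}$ for $j=1,\ldots,2m-1$, then $\|g\|_\cH\ge m^{-C}\exp(\alpha\xi_m^2/2)$.
\end{lem}

Conversely, this peak is the only obstacle up to a power of $m$. Like \citet{CLL}, we start from a step function built on Gauss--Hermite nodes. We arrange the steps as nested cubes, which makes the moment conditions linear in their volumes.

\begin{lem}\label{lem:construct}
Let $m$ be large and let $J\ge1$ be an integer. There is an infinitely differentiable function $g$ on $[0,1]^d$, vanishing near the boundary and with period $1/J$ in the first coordinate, such that
\[
E\,g(X)^j=E\zeta^j\quad(j\le2m-3),\qquad\|g\|_\infty\le\xi_m,\qquad\|g\|_\cH\le(Jm)^C\exp(\alpha\xi_m^2/2).
\]
\end{lem}

The upper bounds use the following measure of the distance from $f(X)$ to the centred Gaussian laws:
\begin{equation}\label{eq:Delta}
\Delta(f)=\inf_{b\in\R}\ \sup_{|s|\le1}\Big|\int\{f(x)-\iota bs\}\,e^{\iota sf(x)}\,dx\Big| .
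\end{equation}

\begin{lem}\label{lem:stein}
Let $\ell$ be large. If $\|f\|_\cH\le q^{1/2}B$ and $\|f\|_{L^2}\ge e^{-\ell}$, then $\Delta(f)^2\ge\exp\{-\Psi(\ell)-C\ell\log\ell\}$.
\end{lem}

\begin{lem}\label{lem:process}
Let $F\in\cF$, $\Sigma\in\cS$ and $p\le n$. Then $\varepsilon_n=\sup_{\|t\|\le1,\,V\in\cS}\|S_n(t,V)-ES_n(t,V)\|$ satisfies $E\varepsilon_n^4\le C(p/n)^2$.
\end{lem}

The last lemma turns matched moments into a bound on divergences, by a Hermite expansion of the kind used in \citet{DKS} and \citet{WY}. For $w\in\R^q$ write $H_\nu(w)=\prod_jH_{\nu_j}(w_j)$.

\begin{lem}\label{lem:kl}
Let $g=(g_1,\ldots,g_q)^\T$ have orthonormal components with mean zero, and let $\|g(x)\|\le M$ for all $x$. Suppose that $EH_\nu\{g(X)\}=0$ whenever $\nu_q\ge1$ and $|\nu|<k$. For a unit vector $u$ orthogonal to $e_1,\ldots,e_{q-1}$, let $U=(e_1\ldots e_{q-1}\ u)$, and let $\mu_u$ be the law of $\lambda Ug(X)+z$, where $z\sim N(0,I-\lambda^2UU^\T)$ is independent of $X$. If $0<\lambda\le1/(6q)$, then
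\[
\mathrm{KL}(\mu_u,\mu_{u'})\le Ce^{M^2/2}(3q\lambda)^{2k}\|u-u'\|^2,
\]
where $C$ depends only on $q$.
\end{lem}

\section{Proofs of Auxiliary Lemmas}\label{sec:aux}

We twice use Markov's inequality for polynomials: on an interval of length $h$, a polynomial $\varphi$ of degree $k$ satisfies $\sup|\varphi'|\le(2k^2/h)\sup|\varphi|$.

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
We may assume that $A=\|g\|_\cH$ is finite. Put $M=\|g\|_\infty$, $\xi=\xi_m$ and $\delta=1/\xi$. The hypothesis is unchanged when $g$ is replaced by $-g$, so we may also assume that $g(x_0)=M$ for some $x_0$.

Let $\tau_1,\ldots,\tau_{m-1}$ be the other zeros of $H_m$, let $\varphi(t)=\prod_i(t-\tau_i)$, and let $w$ be the mass of $\gamma_m$ at $\xi$. By Lemma \ref{lem:hermite}(c),
\[
E\varphi(\zeta)^2=w\varphi(\xi)^2,\qquad E\{(\zeta-\xi)\varphi(\zeta)^2\}=0 .
\]
Also $E\varphi(\zeta)^2\ge(m-1)!\ge1$, because $\varphi$ is monic. For each of $\varphi^2$ and $(t-\xi)\varphi^2$, the absolute values of the coefficients sum to at most $(1+\xi)^{2m}\le m^{2m}$. Replacing $\zeta$ by $g=g(X)$ therefore changes either expectation by at most $m^{-2m}$. Hence
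\[
\tfrac12\le E\varphi(g)^2\le2w\varphi(\xi)^2,\qquad
-m^{-2m}\le E\{(g-\xi)\varphi(g)^2\}\le(M-\xi)E\varphi(g)^2 .
\]
It follows that $M\ge\xi-2m^{-2m}\ge\xi-\delta/2$.

The differential equation in Lemma \ref{lem:hermite}(a) gives $\sum_i(\xi-\tau_i)^{-1}=H_m''(\xi)/\{2H_m'(\xi)\}=\xi/2$. For $t\ge\xi-\delta$ we thus have $\varphi(t)\ge\varphi(\xi)\prod_i\{1-\delta/(\xi-\tau_i)\}\ge\varphi(\xi)/2$. Together with \eqref{eq:weights}, this gives
\begin{equation}\label{eq:peak}
\pr\{g(X)\ge\xi-\delta\}\le4E\varphi(g)^2/\varphi(\xi)^2\le8w\le64\,m^{1/2}e^{-\xi^2/2}.
\end{equation}

We next bound this probability from below. Since $C_0A\ge M\ge1$, there is a cube $Q\subseteq[0,1]^d$ containing $x_0$ with $C_0A|Q|^\alpha=\delta/8$. By \eqref{eq:local}, $|g-g_Q|\le\delta/8$ and $|g_Q|\le2M$ on $Q$. Markov's inequality bounds the partial derivatives of $g_Q$ on $Q$ by $CM|Q|^{-1/d}$. Hence $g_Q\ge g_Q(x_0)-M\delta/(4\xi)$ on a cube $Q'\subseteq Q$ of volume $c(\delta/\xi)^d|Q|$. On $Q'$,
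\[
g\ge M\{1-\delta/(4\xi)\}-\delta/4\ge(\xi-\delta/2)\{1-\delta/(4\xi)\}-\delta/4\ge\xi-\delta .
\]
The probability in \eqref{eq:peak} is therefore at least $|Q'|\ge m^{-C}A^{-1/\alpha}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:construct}]
\emph{Interpolation polynomials.} The measure $\bar\gamma=(\gamma_m+\gamma_{m-1})/2$ has Gaussian moments up to order $2m-3$. Its atoms are the $2m-1$ simple zeros of $\Omega=H_mH_{m-1}$. Denote the nonnegative ones by $0=t_0<t_1<\cdots<t_{m-1}=\xi_m$, and put $\omega_j=\bar\gamma(\{-t_j,t_j\})$.

Let $\tau$ be a zero of $\Omega$, and let $w$ be its mass in $\gamma_m$ or $\gamma_{m-1}$, whichever has $\tau$ as an atom. Lemma \ref{lem:hermite}(a) gives $|\Omega'(\tau)|=1/(m^{1/2}w)$ in both cases, and also
\[
\{\Omega(t)e^{-t^2/2}\}'=m^{1/2}\{H_{m-1}(t)^2-H_m(t)^2\}e^{-t^2/2}.
\]
By Lemma \ref{lem:hermite}(b), this derivative is at most $m^{1/2}$ in absolute value. The Lagrange polynomial $\Omega(t)/\{(t-\tau)\Omega'(\tau)\}$ is therefore bounded in absolute value by $mwe^{t^2/2}$. Let $\Lambda_j$ be the sum of the Lagrange polynomials of the points in the set $\{-t_j,t_j\}$. The $\Lambda_j$ form a basis of the even polynomials of degree at most $2m-2$, and
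\begin{equation}\label{eq:lagrange}
\Lambda_j(t_i)=1(i=j),\qquad\sum_j\Lambda_j=1,\qquad|\Lambda_j(t)|\le2m\,\omega_je^{t^2/2}.
\end{equation}
Taking $t=t_j$ in the last bound, and using \eqref{eq:weights}, we obtain
\begin{equation}\label{eq:omega}
\omega_je^{t_j^2/2}\ge1/(2m),\qquad\sum_j\omega_je^{t_j^2/2}\le8m^{1/2}.
\end{equation}

\emph{A linear system for the volumes.} Let $\varepsilon=m^{-3}$ and $K=[-1/2,1/2]^d$. Choose a smooth $\chi:\R^d\to[0,1]$ that equals one on $(1-\varepsilon)K$, is supported in the interior of $K$, and satisfies $\|D^\nu\chi\|_\infty\le C_\nu\varepsilon^{-|\nu|}$. For $1\le i\le m-1$ and $0\le j\le m-1$, put
\[
\eta_{ij}=\int_K\Lambda_j\{t_{i-1}+(t_i-t_{i-1})\chi(x)\}\,dx-\Lambda_j(t_i).
\]
Since $\chi=1$ outside a subset of $K$ of volume at most $d\varepsilon$, \eqref{eq:lagrange} gives $|\eta_{ij}|\le4d\varepsilon m\,\omega_je^{t_i^2/2}$ and $\sum_j\eta_{ij}=0$.

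For $b=(b_0,\ldots,b_{m-1})$ define
\[
\|b\|_\omega=\max_j|b_j|/\omega_j,\qquad v_i(b)=\sum_{k\ge i}b_k,\qquad(\mathcal Eb)_j=\sum_{i=1}^{m-1}v_i(b)\eta_{ij}.
\]
By \eqref{eq:omega}, $|v_i(b)|e^{t_i^2/2}\le8m^{1/2}\|b\|_\omega$. The linear map $\mathcal E$ thus has norm at most $32d\varepsilon m^{5/2}\le1/3$ with respect to $\|\cdot\|_\omega$ when $m$ is large. Hence the equation
\begin{equation}\label{eq:system}
b+\mathcal Eb=\omega
\end{equation}
has a solution with $\|b-\omega\|_\omega\le1/2$. Fix this solution and write $v_i=v_i(b)$. Summing \eqref{eq:system} over $j$ gives $v_0=1$. By \eqref{eq:omega},
\begin{equation}\label{eq:volumes}
v_i\ge b_i\ge e^{-t_i^2/2}/(4m),\qquad b_i/v_i\ge m^{-3/2}/48\ge d\varepsilon .
\end{equation}
The side lengths $h_i=v_i^{1/d}$ therefore satisfy $h_0=1$ and $h_{i+1}\le(1-d\varepsilon)^{1/d}h_i\le(1-\varepsilon)h_i$.

\emph{The function.} On $K$ define
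\[
G(x)=\sum_{i=1}^{m-1}(t_i-t_{i-1})\,\chi(x/h_i),
\]
so that $0\le G\le\xi_m$. Wherever one cutoff is positive, all the preceding cutoffs equal one. Consequently
\[
\Lambda_j\{G(x)\}=\Lambda_j(0)+\sum_{i=1}^{m-1}\big[\Lambda_j\{t_{i-1}+(t_i-t_{i-1})\chi(x/h_i)\}-\Lambda_j(t_{i-1})\big].
\]
The $i$th bracket vanishes outside $h_iK$. Integrating, summing by parts and using \eqref{eq:system}, we find
\[
\int_K\Lambda_j(G)=\Lambda_j(0)+\sum_{i=1}^{m-1}v_i\{\Lambda_j(t_i)-\Lambda_j(t_{i-1})+\eta_{ij}\}=b_j+(\mathcal Eb)_j=\omega_j=\int\Lambda_j\,d\bar\gamma .
\]
Thus $G$ has the same even moments as $\bar\gamma$ up to order $2m-2$.

Cut $[0,1]^d$ into $2J$ equal slabs along the first coordinate. Let $g$ consist of copies of $G$ and $-G$ on alternate slabs, each compressed by the factor $2J$ in that coordinate. Then $g(X)$ is symmetric and has the even moments of $G$, so its moments are Gaussian up to order $2m-3$. For either kind of norm, a compressed copy of $\chi(\cdot/h_i)$ has norm at most $C(J/\varepsilon)^\beta v_i^{-\alpha}$. The bound on $\|g\|_\cH$ now follows from \eqref{eq:volumes} and the triangle inequality.
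\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Put $\lambda=e^{-\ell}$. Let $m$ be the least integer with $\xi_m^2/2\ge\ell/\alpha+C_4\log\ell$, where $C_4$ is large enough that the lower bound of Lemma \ref{lem:rigid} exceeds $q^{1/2}B/\lambda$. By \eqref{eq:m}, it suffices to prove that $\Delta(f)\ge\eta$, where $\eta=\lambda^{2m}m^{-17m}$. Suppose instead that, for some real $b$, the function $h(s)=\int(f-\iota bs)e^{\iota sf}$ satisfies $|h|\le\eta$ on $[-1,1]$.

By \eqref{eq:local}, $\|f\|_\infty\le M$ for a constant $M\ge1$. At $s=1/M$ the real part of $\int e^{\iota sf}$ exceeds $1/2$, so $|b|\le2M(M+1)$. Hence the entire function $h$ is bounded by a constant on the disc $|s|\le4$, and its $j$th Taylor coefficient is at most $C4^{-j}$ in absolute value. Let $N=\lceil\log(1/\eta)\rceil$, so that $2m\le N\le Cm^2$. The Taylor polynomial of $h$ of degree $N$ is bounded by $C\eta$ on $[-1,1]$. Repeated use of Markov's inequality on its real and imaginary parts gives
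\[
|h^{(j)}(0)|\le C\eta N^{2j}\le\eta\,m^{9m}\qquad(0\le j\le2m).
\]

Direct differentiation gives $h^{(j)}(0)=\iota^j(\int f^{j+1}-bj\int f^{j-1})$, where the second term is absent for $j=0$. Let $\sigma=\|f\|_{L^2}$. The case $j=1$ shows that $|b-\sigma^2|\le\eta m^{9m}$. Since $\|f\|_\infty\le M$, it follows that
\[
\Big|\int f^{j+1}-j\sigma^2\int f^{j-1}\Big|\le\eta\,m^{10m}\qquad(0\le j\le2m-1).
\]
Put $g=f/\sigma$ and divide by $\sigma^{j+1}\ge\lambda^{2m}$. This gives $|\int g^{j+1}-j\int g^{j-1}|\le m^{-7m}$. The moments of $\zeta$ satisfy the same recursion exactly, so induction on $j$ yields
\[
|E\,g(X)^j-E\zeta^j|\le j!\,m^{-7m}\le m^{-4m}\qquad(j\le2m).
\]
Lemma \ref{lem:rigid} then gives $\|g\|_\cH>q^{1/2}B/\lambda$. This contradicts $\|f\|_\cH\le q^{1/2}B$ and $\sigma\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:process}]
Let $\vartheta=(t,v)$ range over the product of two unit balls of $\R^p$. Since $\|Vt\|\le1$, it suffices to bound the fourth moment of $\sup_\vartheta|W_\vartheta|$, where $W_\vartheta=n^{-1}\sum_i\{\psi_\vartheta(y_i)-E\psi_\vartheta(y_i)\}$ and $\psi_\vartheta(y)$ is one of
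\[
v^\T y\cos(t^\T y),\qquad v^\T y\sin(t^\T y),\qquad\cos(t^\T y),\qquad\sin(t^\T y).
\]
In each case $W_0=0$, and
\[
|\psi_\vartheta(y)-\psi_{\vartheta'}(y)|\le|(v-v')^\T y|+(1+|v^\T y|)\,|(t-t')^\T y| .
\]
As $F$ is bounded and $\|\Sigma\|\le1$, every linear form $w^\T y_i$ has sub-Gaussian norm at most $C\|w\|$. The increment above thus has sub-exponential norm at most $C\|\vartheta-\vartheta'\|$. Bernstein's inequality \citep[Section 2.8]{Vershynin} gives
\[
(E|W_\vartheta-W_{\vartheta'}|^k)^{1/k}\le C\|\vartheta-\vartheta'\|\{(k/n)^{1/2}+k/n\}\qquad(k\ge1).
\]
Chain from the origin along $2^{-j}$-nets, $j\ge1$. At level $j$ there are at most $e^{Cpj}$ links, each of length at most $C2^{-j}$. Taking $k=4pj$ and using $p\le n$, we see that the largest increment at this level has $L^4$ norm at most $Cj2^{-j}(p/n)^{1/2}$. The process is continuous in $\vartheta$, so summing over $j$ proves the lemma.
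\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kl}]
Let $r_u$ be the density of $\mu_u$ with respect to $N(0,I_p)$, and let $\|\cdot\|_2$ and $\|\cdot\|_4$ denote norms under the latter law. With $w=U^\T y$ and $h_\nu=EH_\nu\{g(X)\}$, Mehler's formula gives
\[
r_u(y)=(1-\lambda^2)^{-q/2}E\exp\Big\{\frac{2\lambda g(X)^\T w-\lambda^2\|g(X)\|^2-\lambda^2\|w\|^2}{2(1-\lambda^2)}\Big\}=\sum_\nu\lambda^{|\nu|}h_\nu H_\nu(w).
\]
By Lemma \ref{lem:hermite}(b), the series converges absolutely and $|h_\nu|\le e^{M^2/4}$. Jensen's inequality in the first expression gives $r_u(y)\ge\exp\{-\lambda^2(q+\|w\|^2)\}$, so $\|1/r_u\|_2\le C$. Bounding the divergence by the $\chi^2$ divergence and applying the Cauchy--Schwarz inequality, we get
\[
\mathrm{KL}(\mu_u,\mu_{u'})\le\|1/r_{u'}\|_2\,\|r_u-r_{u'}\|_4^2\le C\|r_u-r_{u'}\|_4^2 .
\]

Terms with $\nu_q=0$ do not depend on $u$, so only terms with $|\nu|\ge k$ remain in $r_u-r_{u'}$. Let $U'$ correspond to $u'$. Then
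\[
\|H_\nu(U^\T y)-H_\nu(U'^\T y)\|_2^2=2\{1-(u^\T u')^{\nu_q}\}\le|\nu|\,\|u-u'\|^2 .
\]
For a polynomial of degree $j$ in Gaussian variables, the $L^4$ norm is at most $3^{j/2}$ times the $L^2$ norm \citep[Chapter 5]{Janson}. There are at most $q^j$ multi-indices with $|\nu|=j$, and $j\le3^j$. Therefore
\[
\|r_u-r_{u'}\|_4\le e^{M^2/4}\|u-u'\|\sum_{j\ge k}(3q\lambda)^j\le2e^{M^2/4}(3q\lambda)^k\|u-u'\| ,
\]
which proves the lemma.
\end{proof}

\end{document}
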